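# CENTER, THEN MAXIMIZE: A SHORT CONVERGENCE PROOF FOR DECENTRALIZED LEARNING WITH STATE-DEPENDENT MIXING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In decentralized federated learning, clients alternate local gradient steps with neighbor averaging. The NoRA algorithm (Anonymous, 2027) computes its averaging weights from the current models, so the weights are correlated with the gradient noise. Its non-convex convergence theorem was proved through coupled estimates for local drift, consensus error and gradient norm. We give a shorter proof that removes the coupling. After the iterates are centered, the largest consensus error of the run satisfies one linear inequality that does not involve the global gradient. A single descent estimate then telescopes to the theorem. The proof is self-contained and adds no assumption. It also allows step sizes more than 21 times larger and lowers the constants $(8,16,1280)$ of the original bound to $(2,3,5)$.

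## 1 INTRODUCTION

Decentralized federated learning trains a shared model without a server. Its convergence proofs usually show that the network average descends the objective, up to an error caused by disagreement among clients (Lian et al., 2017; Koloskova et al., 2020). Most of the work lies in bounding that disagreement.

NoRA (Anonymous, 2027) combines three features that complicate this step. Clients take $K$ local steps per round, mixing contracts only over windows of $B$ rounds, and the mixing matrices depend on the noise. The original proof bounds local drift by consensus error and gradient norm, bounds accumulated consensus error by accumulated gradient norm, and then solves for the gradient norm. This raises a question: *can disagreement be bounded first, without knowing anything about the progress of the optimization?*

It can, in two moves. We *center* the models at their current average at every local step, which removes the motion that all clients share and hence the global gradient. We then *maximize* the root-mean-square disagreement over all rounds and steps. Looking back one window shows that this maximum $D$ satisfies

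$$D\le \beta D+B\eta\big(KLD+K\sigma_g+\sqrt K\sigma_\rho\big). \tag{1}$$

In words, a fraction $\beta$ of the old disagreement survives the window, and each of $B$ rounds adds a bounded amount. Solving Eq. (1) completes the network analysis. This paper contributes the following:

- A consensus bound that holds at every local step and needs no geometric series, summation over time, or Lyapunov function.
- A two-lemma proof of Theorem 1 of Anonymous (2027), with a weaker step-size condition and smaller constants.

## 2 RELATED WORK

### 2.1 Convergence under Time-Varying Mixing

Lian et al. (2017) analyze non-convex decentralized SGD with a fixed matrix, and Takezawa et al. (2026) refine the dependence on its spectrum. Koloskova et al. (2020) allow local steps and window contraction, with matrices drawn from prescribed distributions. Lu et al. (2020) treat deterministic communication through a mixing time. Song et al. (2026) analyze gradient tracking under expected window contraction, with matrices independent of the samples. These results are sharper or more general in other respects, but as stated they do not cover weights computed from the gradient noise. The only earlier proof of the NoRA theorem that we know is the original one.

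### 2.2 Origins of the Proof Techniques

The individual devices we use are known. Bounding a sequence through its own finite-horizon maximum, one window at a time, comes from the small-gain analysis of Nedić et al. (2017). They use an exponentially weighted maximum for deterministic, strongly convex gradient tracking, and our Lemma 1 is an unweighted mean-square version of that idea. Yu et al. (2019, Lemma 2) show that centered local gradients are controlled by disagreement and heterogeneity alone. Per-iteration consensus bounds are also known for ordinary decentralized SGD (e.g., Li & Wai, 2024). Keeping the negative square from the polarization identity is standard, both per step (Lian et al., 2017) and per round (Wang et al., 2020). Our contribution is to combine these devices so that local steps, window contraction and noise-dependent weights are all handled by Eq. (1).

## 3 THE NoRA ITERATION

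### 3.1 Problem Formulation and Local Updates

We recall the algorithm of Anonymous (2027). There are $m$ clients with objectives $f_i(\mathbf x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(\mathbf x;\xi)$ on $\mathbb R^d$, and the goal is to minimize $f=\frac1m\sum_i f_i$. In round $t$, client $i$ sets $\mathbf x^t_{i,0}=\mathbf x^t_i$ and, for $0\le k<K$, computes

$$\mathbf x^t_{i,k+1}=\mathbf x^t_{i,k}-\eta(\mathbf g^t_{i,k}+\mathbf n^t_{i,k}),\qquad \mathbf n^t_{i,k}=\rho(\mathbf J^t_{i,k})^\top\mathbf z^t_{i,k}. \tag{2}$$

Here $\mathbf g^t_{i,k}$ is a mini-batch gradient and $\mathbf J^t_{i,k}$ is the Jacobian of the model output on the same mini-batch. The probe $\mathbf z^t_{i,k}$ is a standard Gaussian vector, independent of that mini-batch and of the past.

### 3.2 State-Dependent Mixing

Let $\mathbf W^t=[w^t_{i,j}]$ be nonnegative, symmetric and doubly stochastic, and fix $\tau_R>0$ and $\psi\in[0,1)$. After the local steps, the clients form the scores

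$$\phi_i^t=\Big(\frac1{Kd\rho^2}\sum_{k<K}\|\mathbf n^t_{i,k}\|^2\Big)^{1/2},\qquad R^t_{i,j}=\max\{\phi^t_i,\phi^t_j\}\,\|\mathbf x^t_{i,K}-\mathbf x^t_{j,K}\|.$$

They then set $\mathbf x^{t+1}_i=\sum_j a^t_{i,j}\mathbf x^t_{j,K}$, where $\mathbf A^t=[a^t_{i,j}]$ is given by

$$a^t_{i,j}=w^t_{i,j}\big(1-\psi\,\mathbb I[R^t_{i,j}>\tau_R]\big)\quad(i\ne j),\qquad a^t_{i,i}=1-\sum_{j\ne i}a^t_{i,j}. \tag{3}$$

Write $\mathbf P=\frac1m\mathbf 1\mathbf 1^\top$ and $\mathbf A_{t:s}=\mathbf A^t\cdots\mathbf A^s$.

**Proposition 1 (Mixing preserves averages and is nonexpansive).** *On every sample path, $\mathbf A^t\mathbf P=\mathbf P\mathbf A^t=\mathbf P$ and $\|\mathbf A^t\|_2\le1$.*

Appendix A verifies this. The scores play no further role.

## 4 CONVERGENCE ANALYSIS

We use the hypotheses of Anonymous (2027), with the probabilistic conventions of its Appendix C written out. Let $\mathbb E_{t,k}$ denote expectation given the history before local step $(t,k)$, and suppose $f^\star:=\inf f>-\infty$.

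**Assumption 1 (Smoothness).** Every $f_i$ has an $L$-Lipschitz gradient.

**Assumption 2 (Noise and heterogeneity).** For all $i,t,k$, we have $\mathbb E_{t,k}\,\mathbf g^t_{i,k}=\nabla f_i(\mathbf x^t_{i,k})$ and $\mathbb E_{t,k}\|\mathbf g^t_{i,k}-\nabla f_i(\mathbf x^t_{i,k})\|^2\le\sigma_l^2$. For all $\mathbf x$, we have $\frac1m\sum_i\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|^2\le\sigma_g^2$.

**Assumption 3 (Jacobian moment).** For all $i,t,k$, we have $\mathbb E_{t,k}\|\mathbf J^t_{i,k}\|_F^2\le G_H^2$.

**Assumption 4 (Window contraction).** For a fixed integer $B\ge1$ and a fixed $\beta\in(0,1)$, almost surely $\|\mathbf A_{t:t-B+1}-\mathbf P\|_2\le\beta$ for all $t\ge B-1$.

Put

$$\sigma_\rho^2=\sigma_l^2+\rho^2G_H^2,\qquad \mathcal C_B=\frac B{1-\beta},\qquad \overline{\mathbf x}^t=\frac1m\sum_i\mathbf x_i^t,\qquad \Delta=f(\overline{\mathbf x}^0)-f^\star .$$

**Theorem 1 (Non-convex convergence).** *Let Assumptions 1–4 hold and let all clients start at the same point $\mathbf x^0$. If $\eta LK\mathcal C_B\le1/3$, then for every $T\ge1$,*

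$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\overline{\mathbf x}^t)\|^2\le\frac{2\Delta}{\eta KT}+3L\eta\sigma_\rho^2+5L^2\eta^2K\mathcal C_B^2(\sigma_\rho^2+K\sigma_g^2). \tag{4}$$

Appendix B contains the complete proof. The original theorem assumes $\eta LK\le[64(1+\mathcal C_B)]^{-1}$ and bounds the same quantity by

$$\frac{8\Delta}{\eta KT}+16L\eta\sigma_\rho^2+1280L^2\eta^2K(1+\mathcal C_B^2)(\sigma_\rho^2+K\sigma_g^2).$$

That step-size condition implies ours, and that bound dominates Eq. (4) term by term. Theorem 1 therefore contains the original statement at full strength.

**Corollary 1 (Rate).** *Let Assumptions 1–4 hold with a common starting point. If $\eta=c/(L\sqrt{KT})$ for some $c>0$ and $T\ge9c^2K\mathcal C_B^2$, then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\overline{\mathbf x}^t)\|^2\le\frac{2L\Delta/c+3c\sigma_\rho^2}{\sqrt{KT}}+\frac{5c^2\mathcal C_B^2(\sigma_\rho^2+K\sigma_g^2)}{T}.$$

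## 5 COMPARISON OF THE PROOFS

Table 1 lists the steps that the new argument removes.

*Table 1: Structure of the two proofs.*

| | Anonymous (2027), Appendix C | This paper, Appendix B |
|---|---|---|
| Mixing products | Geometric decay for every length | One window |
| Drift of individual clients | Separate lemma | Not needed |
| Consensus estimate | Full unrolling, weighted Cauchy–Schwarz, exchange of sums | Triangle inequality and a maximum |
| Global gradient in the consensus bound | Present | Absent |
| Quantities bounded in terms of themselves | Three | One |
| Final step | Telescope, substitute, solve for the gradient norm | Telescope |

The original proof measures each client's displacement from its own starting point in the round. That displacement includes progress along $-\nabla f$, so the global gradient enters the consensus bound and must later be removed. Centering keeps it out. The resulting bound on what one round adds to the disagreement is the same in every round, which is why a maximum can replace the sum over time.

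## 6 CONCLUSION

The convergence theorem for NoRA follows from one inequality for the largest disagreement and one descent estimate. The argument uses the algorithm only through Proposition 1 and the noise moments in Eq. (5). It therefore applies to any rule that chooses doubly stochastic weights from the history and satisfies Assumption 4. It does rely on contraction being pathwise and heterogeneity being uniformly bounded, as both are in the original theorem. We do not claim that the dependence on $\mathcal C_B$ is optimal.

## AI USE STATEMENT

This paper was written by an AI model. Its proofs have not been formally verified.

## A PROOF OF PROPOSITION 1

*Proof.* Since $R^t_{i,j}=R^t_{j,i}$, the matrix in Eq. (3) is symmetric, and its rows sum to one. This gives $\mathbf A^t\mathbf P=\mathbf P\mathbf A^t=\mathbf P$. Off the diagonal, $0\le a^t_{i,j}\le w^t_{i,j}$, so $a^t_{i,i}\ge w^t_{i,i}\ge0$. Thus $\mathbf A^t$ is symmetric and stochastic, and its eigenvalues lie in $[-1,1]$. □

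## B CONVERGENCE PROOFS

### B.1 Noise Moments and Notation

Let $\mathbf e^t_{i,k}=\mathbf g^t_{i,k}+\mathbf n^t_{i,k}-\nabla f_i(\mathbf x^t_{i,k})$. Given the history and the mini-batch, $\mathbf n^t_{i,k}$ has mean zero and second moment $\rho^2\|\mathbf J^t_{i,k}\|_F^2$. Assumptions 2 and 3 therefore give

$$\mathbb E_{t,k}\,\mathbf e^t_{i,k}=\mathbf 0,\qquad\mathbb E_{t,k}\|\mathbf e^t_{i,k}\|^2\le\sigma_\rho^2. \tag{5}$$

Martingale differences are orthogonal, so

$$\mathbb E\Big\|\sum_{r<k}\mathbf e^t_{i,r}\Big\|^2\le K\sigma_\rho^2\qquad(0\le k\le K). \tag{6}$$

By induction every iterate is square integrable, because gradients grow at most linearly and mixing is nonexpansive. All expectations below are therefore finite.

For a random $m\times d$ matrix $\mathbf Y$, we use the norm $\|\mathbf Y\|_{\rm rms}=(\frac1m\mathbb E\|\mathbf Y\|_F^2)^{1/2}$. If $\|\mathbf M\|_2\le c$ almost surely, then $\|\mathbf M\mathbf Y\|_{\rm rms}\le c\|\mathbf Y\|_{\rm rms}$, however $\mathbf M$ depends on $\mathbf Y$.

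Let $\mathbf X^t_k$ and $\mathbf E^t_k$ have rows $\mathbf x^t_{i,k}$ and $\mathbf e^t_{i,k}$. With the orthogonal projection $\mathbf Q=\mathbf I-\mathbf P$, define

$$\mathbf Z^t_k=\mathbf Q\mathbf X^t_k,\qquad D=\max_{0\le t<T,\ 0\le k\le K}\|\mathbf Z^t_k\|_{\rm rms}<\infty .$$

### B.2 The Largest Consensus Error

**Lemma 1 (Uniform consensus).** *Under the hypotheses of Theorem 1, $D^2\le5\eta^2K\mathcal C_B^2(\sigma_\rho^2+K\sigma_g^2)$.*

*Proof.* Let $\mathbf G(\mathbf X)$ have rows $\nabla f_i(\mathbf x_i)$. The rows of $\mathbf Q\mathbf G(\mathbf P\mathbf X)$ are $\nabla f_i(\overline{\mathbf x})-\nabla f(\overline{\mathbf x})$, where $\overline{\mathbf x}$ is the mean row of $\mathbf X$. Assumptions 1 and 2 thus give

$$\|\mathbf Q\mathbf G(\mathbf X^t_r)\|_{\rm rms}\le\|\mathbf G(\mathbf X^t_r)-\mathbf G(\mathbf P\mathbf X^t_r)\|_{\rm rms}+\|\mathbf Q\mathbf G(\mathbf P\mathbf X^t_r)\|_{\rm rms}\le LD+\sigma_g .$$

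The change in disagreement within a round is $\mathbf U^t_k:=\mathbf Z^t_k-\mathbf Z^t_0=-\eta\,\mathbf Q\sum_{r<k}(\mathbf G(\mathbf X^t_r)+\mathbf E^t_r)$. By the last display and Eq. (6),

$$\|\mathbf U^t_k\|_{\rm rms}\le u:=\eta\big(KLD+K\sigma_g+\sqrt K\sigma_\rho\big).$$

The common starting point gives $\mathbf Z^0_k=\mathbf U^0_k$. Since $\mathbf Q$ commutes with every mixing matrix, $\mathbf Z^t_k=\mathbf U^t_k+\mathbf A^{t-1}\mathbf Z^{t-1}_K$ for $t\ge1$. Applying this $B$ times, or until round $0$ is reached, yields

$$\mathbf Z^t_k=\mathbf U^t_k+\sum_{j=1}^{B-1}\mathbf A_{t-1:t-j}\mathbf U^{t-j}_K+\mathbf A_{t-1:t-B}\mathbf Z^{t-B}_K,$$

where terms with a negative round index are omitted. Because $\mathbf P\mathbf Z^{t-B}_K=\mathbf 0$, Assumption 4 bounds the norm of the last term by $\beta D$. There are at most $B$ other terms, each of norm at most $u$. Maximizing over $t$ and $k$ gives $D\le\beta D+Bu$, which is Eq. (1). Hence

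$$D\le\mathcal C_Bu\le\tfrac13D+\eta\,\mathcal C_B\big(K\sigma_g+\sqrt K\sigma_\rho\big).$$

Rearranging and squaring gives $D^2\le\frac92\eta^2\mathcal C_B^2(K^2\sigma_g^2+K\sigma_\rho^2)$. □

### B.3 Descent over One Round

**Lemma 2 (One-round descent).** *Under Assumptions 1–3, if $\eta LK\le1/3$, then for $0\le t<T$,*

$$\mathbb E\|\nabla f(\overline{\mathbf x}^t)\|^2\le\frac2{\eta K}\,\mathbb E\big[f(\overline{\mathbf x}^t)-f(\overline{\mathbf x}^{t+1})\big]+3L\eta\sigma_\rho^2+L^2D^2. \tag{7}$$

*Proof.* Fix $t$, put $h=\eta K$ and $\mathbf g=\nabla f(\overline{\mathbf x}^t)$, and let

$$\mathbf p_k=\frac1m\sum_i\nabla f_i(\mathbf x^t_{i,k}),\qquad\overline{\mathbf e}_k=\frac1m\sum_i\mathbf e^t_{i,k},\qquad S=\frac1K\sum_{k<K}\mathbb E\|\mathbf p_k\|^2 .$$

After $k$ local steps, the network average has moved by $\mathbf v_k=-\eta\sum_{r<k}(\mathbf p_r+\overline{\mathbf e}_r)$. Mixing preserves the average, so $\overline{\mathbf x}^{t+1}=\overline{\mathbf x}^t+\mathbf v_K$. Convexity of $\|\cdot\|^2$ and Eq. (6) give, for $0\le k\le K$,

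$$\mathbb E\|\mathbf v_k\|^2\le V:=2h^2S+2h\eta\sigma_\rho^2 .$$

The vector $\mathbf x^t_{i,k}-\overline{\mathbf x}^t$ is row $i$ of $\mathbf Z^t_k$ plus $\mathbf v_k$, and the rows of $\mathbf Z^t_k$ sum to zero. Therefore

$$\mathbb E\|\mathbf p_k-\mathbf g\|^2\le\frac{L^2}m\sum_i\mathbb E\|\mathbf x^t_{i,k}-\overline{\mathbf x}^t\|^2=L^2\big(\|\mathbf Z^t_k\|_{\rm rms}^2+\mathbb E\|\mathbf v_k\|^2\big)\le L^2(D^2+V).$$

Since $\mathbf g$ is determined before the round starts, Eq. (5) gives $\mathbb E\langle\mathbf g,\overline{\mathbf e}_k\rangle=0$. Smoothness of $f$ and the identity $-2\langle\mathbf g,\mathbf p\rangle=\|\mathbf p-\mathbf g\|^2-\|\mathbf g\|^2-\|\mathbf p\|^2$ now yield

$$\begin{aligned}
\frac2h\,\mathbb E\big[f(\overline{\mathbf x}^{t+1})-f(\overline{\mathbf x}^t)\big]
&\le-\frac2K\sum_{k<K}\mathbb E\langle\mathbf g,\mathbf p_k\rangle+\frac LhV\\
&\le-\mathbb E\|\mathbf g\|^2-S+L^2D^2+\Big(L^2+\frac Lh\Big)V .
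\end{aligned}$$

As $Lh\le1/3$, the last term satisfies

$$\Big(L^2+\frac Lh\Big)V=2(1+Lh)\big(LhS+L\eta\sigma_\rho^2\big)\le S+3L\eta\sigma_\rho^2 .$$

The two occurrences of $S$ cancel, leaving Eq. (7). □

### B.4 Proof of Theorem 1

*Proof.* Lemma 2 applies because $\mathcal C_B\ge1$. Average Eq. (7) over $t=0,\dots,T-1$. The function values telescope to at most $\Delta$, and Lemma 1 bounds $D^2$. This gives Eq. (4). □

### B.5 Proof of Corollary 1

*Proof.* The condition on $T$ gives $\eta LK\mathcal C_B=c\,\mathcal C_B\sqrt{K/T}\le1/3$. Substitute $\eta=c/(L\sqrt{KT})$ into Eq. (4). □
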